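\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mix}{\mathrm{mix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Kernel Size Determines the Convergence Rate of Random and Gradient-Trained 2D ReLU CNNs for Korobov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU convolutional neural networks (CNNs) with hand-designed weights approximate Korobov functions at a rate that does not depend on the kernel size. We show that the kernel size governs the rate when the weights are random or trained. Consider a zero-padded 2D CNN on $d\times d$ images whose first kernel has $m$ entries, and targets of mixed smoothness $r\le(m+3)/2$. If the kernels are Gaussian, the inner layers are wide, and the last convolutional layer has $N$ channels, then the best fully connected layer approximates at the rate $N^{-r/(m+3)}$. This exponent is sharp up to $6r/d^2$, with no restriction on the size of the coefficients. If all weights are trained by gradient descent on $n$ noisy samples, then in the wide limit the best stopping time gives a squared error of exact order $n^{-2r/(2r+D_*)}$, where $D_*=(m+3)d^2/(d^2+1)$. Thus a $3\times3$ CNN learns Korobov functions of any number of pixels with an effective dimension below $12$. Fully connected networks suffer from the curse of dimensionality in both settings.
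\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) learn functions of very many variables, and explaining this is a central task of their theory. Korobov spaces are a standard benchmark for it. Their elements may depend on all pixels jointly, yet they can be approximated at rates whose exponent is free of the dimension.

Such rates were proved for fully connected ReLU networks (FNNs) by Montanelli and Du \cite{MD}, for 1D CNNs by Mao and Zhou \cite{MZ}, and for zero-padded 2D CNNs by Fang, Shi, Xu and Zhou \cite{FSXZ}. Li and Zhang \cite{LZ} obtained higher-order rates for CNNs, and Yang and Fan \cite{YF} obtained nearly optimal rates for FNNs. In all of these works the weights are constructed by hand.

Fang et al.\ point out that no theorem is known to connect the kernel size with the convergence rate of CNN approximation \cite[Remark 2]{FSXZ}. They also name generalization and optimization as open directions. When all weights are free, such a connection cannot be expected. A large kernel can be replaced by $3\times3$ kernels at the cost of constant factors in width, depth and size \cite{HLX}. We therefore study their architecture in two settings where the kernels are not designed: they are drawn at random, or they are trained by gradient descent.

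The closest results concern the covariances of infinitely wide CNNs \cite{DFS,Arora}. Favero et al.\ \cite{FCW} found learning exponents that depend on the filter size, for one convolutional layer and targets that are sums of local functions. Cagnetta et al.\ \cite{CFW} computed eigenvalue asymptotics for deep networks with nonoverlapping, normalized patches. Their rates are governed by the number of variables on which the target depends. Geifman et al.\ \cite{GGJB} proved product-type eigenvalue bounds for normalized pixels and a first kernel of size one. Bietti \cite{Bietti} related depth to tensor products of patch spaces. Kohler et al.\ \cite{KKW} proved a dimension-free rate for gradient-trained CNNs when the target is an average of local functions. In contrast, our target class is global and has no spatial structure, the patches overlap, and the inputs are not normalized.

Let $m$ be the number of entries of the first kernel. Our contributions are the following.
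\begin{enumerate}
\item \textbf{Kernel size and approximation rate.} With random kernels and $N$ channels, the fully connected layer alone approximates the whole Korobov ball at the rate $N^{-r/(m+3)}$, up to logarithms. A lower bound for arbitrary coefficients shows that this exponent is sharp as the image grows.
\item \textbf{The exact rate of gradient descent.} For wide CNNs with all weights trained, we determine the worst-case error up to constants. The effective dimension is less than $m+3$. It depends neither on the depth nor on the later kernels.
\item \textbf{Separation from fully connected networks.} On the same class, random FNNs and gradient-trained wide FNNs have exponents of order at most $r/d^2$.
\end{enumerate}

The main difficulty is the lower bound in the first item. Lower bounds for random features usually rely on dimension counting, rotation invariance, or bounds on the coefficients \cite{YS,KMS,GMMM}. Here dimension counting gives only the exponent $r$, and overlapping patches destroy rotation invariance. Knowledge of the infinite-width covariance is not enough either, because a few features with huge coefficients might cancel each other and produce a function of very large Hilbert space norm. The features can indeed be badly conditioned, since many neurons are almost or entirely inactive. Proposition \ref{pro:stable} resolves this locally. It bounds the coefficient of every neuron that is active somewhere on a small cube by the values of the network near that cube.

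We state the limits of the results at the outset. Errors are measured in $L^2$. Only the exponents are dimension-free, and the constants may grow quickly with $d$. The lower bound for approximation assumes that the inner layers have at least $N^3$ channels. The result on gradient descent concerns the wide limit, in which training is linear.

Section \ref{sec:prelim} fixes the setting and Section \ref{sec:main} states the results. Section \ref{sec:proofs} derives them from four propositions, and Section \ref{sec:concl} concludes. The appendices contain basic estimates and the proofs of the propositions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Let $V=\{1,\dots,d\}^2$, $D=d^2$ and $\Omega=[0,1]^V$. For $x\in\Omega$ and $R\subset V$, write $x_R=(x_v)_{v\in R}$. The Euclidean norm is $|\cdot|$, and the norm of $L^2(\Omega)$ is $\|\cdot\|$. The positive constants $c,C$ may change from line to line. They may depend on $d$, the depth, the kernel sizes, the smoothness, the step size and fixed cutoff functions. They never depend on the numbers of channels, samples or steps. We write $a\asymp b$ if $cb\le a\le Cb$.

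We reserve the word \emph{kernel} for convolutions and call a continuous positive semidefinite function $A(x,y)$ a \emph{covariance}. It is identified with its integral operator on $L^2(\Omega)$, and
\[
A[\psi]:=\iint A(x,y)\psi(x)\overline{\psi(y)}\,dx\,dy .
\]
The relation $\preceq$ is the usual order of operators. Products and powers of covariances are pointwise. They are again covariances, and multiplication by a covariance preserves $\preceq$. We have $A\preceq CB$ for some $C$ exactly when the reproducing kernel Hilbert space (RKHS) of $A$ is contained in that of $B$ \cite{Aron}. If $g$ has norm $1$ in the RKHS of $A$, then $|\int g\psi|^2\le A[\psi]$.

\subsection{2D ReLU CNNs}
We use the architecture of \cite{FSXZ}. Fix a depth $L$ and integers $k_1,\dots,k_L\ge1$, and put $S_l=\{-k_l,\dots,k_l\}^2$. The channel numbers are
\[
W_0=1,\qquad W_1=\dots=W_{L-1}=W,\qquad W_L=N .
\]
Let $\sigma(t)=\max(t,0)$ and $h^0_{1,u}(x)=x_u$. For a channel $a\le W_l$ and a position $u\in V$, define
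\[
z^l_{a,u}=b^l_a+\sum_{a'=1}^{W_{l-1}}\sum_{s\in S_l}K^l_{a,a',s}\,h^{l-1}_{a',u+s},\qquad h^l_{a,u}=\sigma(z^l_{a,u}).
\]
Terms with a position outside $V$ are zero, here and below; this is zero padding. The fully connected layer produces
\begin{equation}\label{eq:out}
h=\beta+\sum_{a=1}^N\sum_{u\in V}\alpha_{a,u}h^L_{a,u}.
\end{equation}
We draw independently
\[
K^l_{a,a',s}\sim\mathcal N(0,\tau_l/W_{l-1}),\qquad \tau_l=2/|S_l|,\qquad b^l_a\sim\mathcal N(0,1).
\]
Let $\mathcal V_{W,N}$ be the random linear space of all functions \eqref{eq:out} with arbitrary real $\alpha,\beta$.

The receptive field $R^l_u$ is the set of pixels within maximum distance $k_1+\dots+k_l$ of $u$. Throughout we assume
\begin{equation}\label{eq:standing}
d\ge4k_1+3,\qquad k_1+\dots+k_{L-1}\ge d-1 .
\end{equation}
The second condition says that each neuron of the last two layers sees the whole image. We set
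\[
m=(2k_1+1)^2,\qquad \omega=m+3 .
\]
Note that $D\ge49$, and that $\omega\ge12$ is even.

\subsection{Korobov Spaces}
For $r\in\mathbb N$, let $H^r_{\mix}$ be the Hilbert space of functions on $\Omega$ with $\partial^\gamma f\in L^2$ for $|\gamma|_\infty\le r$. It is the tensor product of $D$ copies of $H^r(0,1)$, and it embeds in $C(\Omega)$. The Korobov space $X^{r,p}(\Omega)$ consists of the functions that vanish on $\partial\Omega$ and have these derivatives in $L^p$. We fix $2\le p\le\infty$ and denote its unit ball by $\mathcal B$. This is a bounded subset of $H^r_{\mix}$.

If $r\le\omega/2$, then for $f\in\mathcal B$ and $\epsilon>0$ there is a function $g$ with
\begin{equation}\label{eq:interp}
\|f-g\|^2+\epsilon\|g\|^2_{H^{\omega/2}_{\mix}}\le C\epsilon^{2r/\omega}.
\end{equation}
To see this, extend $f$ to $\R^D$ by a tensor product of univariate Sobolev extension operators. Then restrict its Fourier transform to the set $\prod_v(1+\xi_v^2)^{\omega/2}\le1/\epsilon$ and apply Plancherel's theorem.

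\section{Main Results}\label{sec:main}

We say that an event holds \emph{with high probability} if its probability is at least $1-\pi_N$, for a sequence $\pi_N\to0$ that does not depend on $W$.

\begin{theorem}\label{thm:approx}
Assume \eqref{eq:standing} and let $1\le r\le(m+3)/2$.
\begin{itemize}
\item[(a)] If $W\ge N$, then with high probability
\[
\sup_{f\in\mathcal B}\ \inf_{h\in\mathcal V_{W,N}}\|f-h\|\le C\Big(\frac{\log^3N}{N}\Big)^{\frac r{m+3}} .
\]
\item[(b)] There are deterministic functions $f_N\in\mathcal B$ such that, if $W\ge N^3$, then with high probability
\[
\inf_{h\in\mathcal V_{W,N}}\|f_N-h\|\ge c\,N^{-\frac r{m+3}-\frac{6r}{d^2}} .
\]
\end{itemize}
\end{theorem}

\begin{remark}[Influence of the kernel size]
Take $r=2$, as in \cite{FSXZ}. First kernels of size $3\times3$, $5\times5$ and $7\times7$ give the exponents $1/6$, $1/14$ and $1/26$, each up to $12/d^2$. For $d\ge12$, the upper bound for $3\times3$ kernels is already smaller, by a power of $N$, than the lower bound for $5\times5$ kernels. Designed kernels give the exponent $2$ for every size \cite{FSXZ}.
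\end{remark}

We next train the network. Let $X_1,\dots,X_n$ be independent and uniform on $\Omega$, and let $Y_j=f(X_j)+\varepsilon_j$ with independent standard Gaussian noise. Take $N=W$, and complete the initialization by independent $\alpha_{a,u}\sim\mathcal N(0,1/W)$ and $\beta=0$. Let $\theta$ collect all kernels, biases and output coefficients, and let $\theta_0$ be its initial value. As usual, we subtract the initial function and set $F_\theta=h_\theta-h_{\theta_0}$. Gradient descent is the iteration
\[
\theta_{T+1}=\theta_T-\frac{\eta}{W}\cdot\frac1n\sum_{j=1}^n\big(F_{\theta_T}(X_j)-Y_j\big)\nabla_\theta F_{\theta_T}(X_j),
\]
with the convention $\sigma'(0)=0$. Its worst-case error in the wide limit is
\[
\mathcal R(n,T):=\lim_{W\to\infty}\ \sup_{f\in\mathcal B}\E\|F_{\theta_T}-f\|^2 .
\]

\begin{theorem}\label{thm:gd}
Assume \eqref{eq:standing}, let $1\le r\le(m+3)/2$, and put
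\[
D_*=(m+3)\frac{d^2}{d^2+1}.
\]
For every sufficiently small fixed $\eta>0$, the limit $\mathcal R(n,T)$ exists, and for all large $n$,
\[
\inf_{T\ge0}\mathcal R(n,T)\asymp n^{-\frac{2r}{2r+D_*}} .
\]
This order is attained after $T_n=\lceil n^{(m+3)/(2r+D_*)}\rceil$ steps.
\end{theorem}

\begin{remark}[Effective dimension]
For $r=2$ and a $3\times3$ first kernel, the squared error is $O(n^{-1/4})$ for every image size. Theorem \ref{thm:approx}(a) gives almost the same rate at a finite width. With $W=N\asymp n^{\omega/(2r+\omega)}$ channels and the kernels left untrained, truncated least squares on $\mathcal V_{W,N}$ has squared error $n^{-2r/(2r+\omega)}$ up to logarithms, with high probability over the kernels. This follows from \cite[Theorem 11.3]{GKKW}.
\end{remark}

For comparison, consider the FNN on $\Omega$ with $L\ge2$ hidden layers of widths $W,\dots,W,N$. Its biases are standard Gaussian. Its weights are centered Gaussian, with variance $2/D$ in the first layer and $2/W$ in the other hidden layers. Define $\mathcal V_{W,N}$ and $\mathcal R$ as above.

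\begin{corollary}\label{cor:fnn}
Let $d\ge7$ and $r\ge1$. For the FNN with $W\ge N^3$, there are $f_N\in\mathcal B$ with $\dist(f_N,\mathcal V_{W,N})\ge cN^{-7r/d^2}$ with high probability. Moreover, $\inf_T\mathcal R(n,T)\ge c\,n^{-2r/(2r+d^2)}$ for small fixed $\eta$ and large $n$.
\end{corollary}

The second bound is what one expects from the known spectrum of wide FNNs \cite{BB}. The constructions of \cite{MD} and \cite{FSXZ} give FNNs and 2D CNNs the same complexity on Korobov spaces. The results above separate the two architectures on that same benchmark, once the weights are no longer designed.

\section{Proofs of Main Results}\label{sec:proofs}

We first explain informally where $m+3$ comes from. Consider an oscillation of frequency $H$ in one pixel. A first-layer neuron detects it only if its kernel is within an angle $1/H$ of that pixel's direction, which has probability about $H^{-(m-1)}$. Its response is then of size $H^{-2}$, so the mean squared response is about $H^{-(m+3)}$. Later layers multiply such responses over the pixels, which matches the tensor product structure of Korobov spaces.

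The proofs use the infinite-width covariances \cite{CS,DFS,Arora}. Let
\[
\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}=\sum_{\nu\ge0}\kappa_\nu t^\nu,\qquad \kappa''(t)=\frac1{\pi\sqrt{1-t^2}} .
\]
Here $\kappa_\nu\ge0$, $\kappa_1=1/2$, and $\kappa_\nu\asymp\nu^{-5/2}$ for even $\nu\ge2$. Starting from $\Sigma^0_{uv}(x,y)=x_uy_v$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
Q^l_{uv}&=1+\tau_l\sum_{s\in S_l}\Sigma^{l-1}_{u+s,v+s},&\qquad q^l_u(x)&=Q^l_{uu}(x,x)^{1/2},\\
\Gamma^l_{uv}(x,y)&=\frac{Q^l_{uv}(x,y)}{q^l_u(x)q^l_v(y)},&
\Sigma^l_{uv}(x,y)&=\tfrac12q^l_u(x)q^l_v(y)\,\kappa\big(\Gamma^l_{uv}(x,y)\big).
\end{aligned}
\end{equation}
If $\zeta$ is a centered Gaussian field on $V\times\Omega$ with covariance $Q^l$, then $\Sigma^l_{uv}(x,y)=\E\,\sigma(\zeta_u(x))\sigma(\zeta_v(y))$. We write a single index when $u=v$.

At finite width, put
\[
\hat\Sigma^l_{uv}(x,y)=\frac1{W_l}\sum_ah^l_{a,u}(x)h^l_{a,v}(y).
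\]
Let $\hat Q^l$, $\hat q^l$ and $\bar\Sigma^l$ be the results of one step of \eqref{eq:rec} applied to $\hat\Sigma^{l-1}$. Given the earlier layers, the channels $z^l_a$ are independent centered Gaussian fields with covariance $\hat Q^l$, and $\bar\Sigma^l$ is the conditional mean of $\hat\Sigma^l$.

Training is described by the tangent covariance
\begin{equation}\label{eq:theta}
\Theta=\sum_{u\in V}\Sigma^L_u+\sum_{l=2}^L\sum_{u\in V}\Pi^l_u\sum_{s\in S_l}\Sigma^{l-1}_{u+s},
\end{equation}
where $\Pi^L_u=\frac12\kappa'(\Gamma^L_u)$ and $\Pi^l_u=\frac12\tau_{l+1}\kappa'(\Gamma^l_u)\sum_{s\in S_{l+1}}\Pi^{l+1}_{u-s}$.

The first proposition provides the upper bounds. It is proved in Appendix \ref{app:tensor}.

\begin{proposition}\label{pro:tensor}
Let $G$ be the covariance whose RKHS is $H^{\omega/2}_{\mix}$, and let $u\in V$. Then $G\preceq C\Sigma^L_u$. If $W\ge N$ and $\epsilon=N^{-1}\log^3N$, then $G\preceq C(\hat\Sigma^L_u+\epsilon I)$ with high probability.
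\end{proposition}

The second bounds the response to an oscillation in the central pixel $o=(\lceil d/2\rceil,\lceil d/2\rceil)$. Fix a real $\chi\in C_c^\infty((-1,1)^D)$ with integral $1$, and put
\begin{equation}\label{eq:psi}
B(\xi)=\xi+[-\rho,\rho]^D,\qquad \psi_\xi(x)=\rho^{-D}\chi\Big(\frac{x-\xi}\rho\Big)e^{\mathrm iHx_o}.
\end{equation}

\begin{proposition}\label{pro:osc}
If $B(\xi)\subset\Omega$ and $H\rho\ge1$, then
\[
\text{\rm(a)}\quad\Sigma^L_u[\psi_\xi]\le C(H\rho)^{-\omega}\ \text{ for all }u\in V,\qquad
\text{\rm(b)}\quad\Theta[\psi_\xi]\le C_\rho H^{-\omega}.
\]
\end{proposition}

The proof is in Appendix \ref{app:osc}. The third proposition, proved in Appendix \ref{app:stable}, rules out cancellation between large coefficients. Let $I(\xi)$ be the set of pairs $(a,u)$ for which $h^L_{a,u}$ is not identically zero on $B(\xi)$.

\begin{proposition}\label{pro:stable}
Let $\rho=N^{-4/D}$ and $W\ge N^3$. There are a closed cube $U$ in the interior of $\Omega$ and deterministic probability measures $\mu_N$ on $\R^D$, whose supports shrink to $\{0\}$, with the following property. For each $\xi\in U$, with high probability uniformly in $\xi$, all functions \eqref{eq:out} satisfy
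\[
\sum_{(a,u)\in I(\xi)}\alpha_{a,u}^2\le CN^{16/D}\int h(\xi+y)^2\,d\mu_N(y).
\]
\end{proposition}

The last proposition concerns training and is proved in Appendix \ref{app:tangent}. Define $\hat f_0=0$ and
\[
\hat f_{T+1}=\hat f_T-\frac\eta n\sum_{j=1}^n\big(\hat f_T(X_j)-Y_j\big)\Theta(\cdot,X_j).
\]

\begin{proposition}\label{pro:tangent}
\textup{(a)} $|\Theta(x,y)-\Theta(x,x)|\le C|x-y|$.
\textup{(b)} The $j$-th largest eigenvalue of $\Theta$ is at least $cj^{-1-1/D}$.
\textup{(c)} For fixed $n$ and $T$, $\sup_{f\in\mathcal B}\E\|F_{\theta_T}-\hat f_T\|^2\to0$ as $W\to\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
(a) Work on the event of Proposition \ref{pro:tensor}, and let $w$ be a unit vector of $L^2(\Omega)$ orthogonal to $\mathcal V_{W,N}$. Then $\hat\Sigma^L_u[w]=0$, so $G[w]\le C\epsilon$. For $f\in\mathcal B$ and $g$ as in \eqref{eq:interp},
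\[
\int fw\le\|f-g\|+\|g\|_{H^{\omega/2}_{\mix}}G[w]^{1/2}\le C\epsilon^{r/\omega}.
\]
The supremum of the left side over $w$ is the distance from $f$ to $\mathcal V_{W,N}$.

(b) Take $\rho$, $U$ and $\mu_N$ from Proposition \ref{pro:stable}. Choose $H$ with
\[
H\rho\in2\pi\mathbb N,\qquad H\rho\asymp N^{1/\omega+2/D},\qquad\text{so that}\quad H\asymp N^{1/\omega+6/D}.
\]
Let $\chi$ be the convolution of the indicator of $[-\frac12,\frac12]^D$ with a smooth probability density supported in $(-\frac12,\frac12)^D$. Its Fourier transform vanishes at the nonzero points of $2\pi\mathbb Z^D$. Hence
\[
\int\psi_\xi=0,\qquad\int\psi_\xi(x)\cos(Hx_o)\,dx=\tfrac12 .
\]
Fix $\chi_0\in C_c^\infty((0,1)^D)$ equal to $1$ near $U$, and set $f_N=c_0H^{-r}\chi_0\cos(Hx_o)$. For a small constant $c_0$ we have $f_N\in\mathcal B$. For large $N$ and all $\xi\in U$, $\int f_N\psi_\xi=c_0H^{-r}/2$.

Let $\mathcal G$ be the event of Lemma \ref{lem:finite}. That lemma, Proposition \ref{pro:osc}(a) and $\int|\psi_\xi|\le C$ give
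\[
\E\Big[\mathbf 1_{\mathcal G}\sum_{a,u}\Big|\int h^L_{a,u}\psi_\xi\Big|^2\Big]
=N\sum_u\E\big[\mathbf 1_{\mathcal G}\bar\Sigma^L_u[\psi_\xi]\big]
\le CN\big((H\rho)^{-\omega}+W^{-1/2}\big)\le CN^{-24/D}.
\]
The last step uses $\omega\ge12$, $W\ge N^3$ and $D\ge49$. By Markov's inequality, the sum over $(a,u)$ is at most $N^{-20/D}$ with high probability. Only the pairs in $I(\xi)$ contribute to $\int h\psi_\xi$. So Proposition \ref{pro:stable} and the Cauchy--Schwarz inequality show that, with high probability uniformly in $\xi$,
\begin{equation}\label{eq:good}
\Big|\int h\psi_\xi\Big|^2\le CN^{-4/D}\int h(\xi+y)^2\,d\mu_N(y)\qquad\text{for all }h\in\mathcal V_{W,N}.
\end{equation}

By Fubini's theorem and Markov's inequality, with high probability the points $\xi$ satisfying \eqref{eq:good} fill at least half of $U$. At each such point,
\[
cH^{-2r}\le C\rho^{-D}\int_{B(\xi)}|f_N-h|^2+CN^{-4/D}\int h(\xi+y)^2\,d\mu_N(y).
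\]
Integrating over these points gives
\[
cH^{-2r}\le C\|f_N-h\|^2+CN^{-4/D}\|h\|^2 .
\]
Let $h$ be the orthogonal projection of $f_N$ on $\mathcal V_{W,N}$. Then $\|h\|\le\|f_N\|\le CH^{-r}$, and the last term is absorbed for large $N$. Thus $\|f_N-h\|\ge cH^{-r}$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
By Proposition \ref{pro:tangent}(c), $\mathcal R(n,T)=\sup_{f\in\mathcal B}\E\|\hat f_T-f\|^2$. We use the usual decomposition into bias and variance, as in \cite{FS}. Assume $\eta\max_x\Theta(x,x)\le1$, and put
\[
\epsilon=\frac1{\eta T_n},\qquad \mathsf N=\epsilon^{-D/(D+1)}.
\]
The choice of $T_n$ gives
\begin{equation}\label{eq:balance}
\epsilon^{2r/\omega}\asymp\mathsf N/n\asymp n^{-2r/(2r+D_*)}.
\end{equation}

Let $\mathcal K$ be the RKHS of $\Theta$, and let $\|g\|_n^2=n^{-1}\sum_jg(X_j)^2$. Let $\mathcal T$ and $\hat{\mathcal T}$ be the operators on $\mathcal K$ with quadratic forms $\|g\|^2$ and $\|g\|_n^2$. Proposition \ref{pro:tangent}(a) gives $|g(x)-g(y)|^2\le C|x-y|\,\|g\|_{\mathcal K}^2$. Averaging $y$ over a cube in $\Omega$ of side $\epsilon^{1/(D+1)}$ that contains $x$, we obtain
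\[
g(x)^2\le C\mathsf N\big(\|g\|^2+\epsilon\|g\|_{\mathcal K}^2\big).
\]
Equivalently, $\langle\Theta(\cdot,x),(\mathcal T+\epsilon)^{-1}\Theta(\cdot,x)\rangle_{\mathcal K}\le C\mathsf N$. Therefore $\tr\big(\mathcal T(\mathcal T+\epsilon)^{-1}\big)\le C\mathsf N$. By Lemma \ref{lem:sampling},
\begin{equation}\label{eq:event}
\tfrac12(\mathcal T+\epsilon)\preceq\hat{\mathcal T}+\epsilon\preceq\tfrac32(\mathcal T+\epsilon)
\end{equation}
holds outside an event whose probability decays faster than any power of $n$.

Put $\varphi_T(\lambda)=\eta\sum_{i<T}(1-\eta\lambda)^i$. On $[0,1/\eta]$ it is nondecreasing in $T$ and at most $\min(\eta T,1/\lambda)$. We have $\hat f_T=\mathsf A_TY$, where
\[
\mathsf A_Ty=\varphi_T(\hat{\mathcal T})\,\frac1n\sum_jy_j\Theta(\cdot,X_j).
\]
Identifying a function with its vector of sample values, we get
\begin{equation}\label{eq:A}
\|\mathsf A_Ty\|_n\le\|y\|_n,\qquad\|\mathsf A_Ty\|_{\mathcal K}^2\le\eta T\|y\|_n^2 .
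\end{equation}
Let $(\hat\lambda_j,\hat e_j)$ be the eigenpairs of $\hat{\mathcal T}$, normalized in $\mathcal K$. Given the inputs, the expected squared error is $\|\mathsf A_Tf-f\|^2+\mathsf V_T$, where
\[
\mathsf V_T=\frac1n\sum_j\hat\lambda_j\varphi_T(\hat\lambda_j)^2\|\hat e_j\|^2 .
\]

\emph{Upper bound.} Let $T=T_n$. By \eqref{eq:A}, the complement of \eqref{eq:event} contributes a negligible amount, so assume \eqref{eq:event}. Since $\lambda\varphi_T(\lambda)^2\le2/(\lambda+\epsilon)$,
\[
\mathsf V_T\le\frac2n\tr\big(\mathcal T(\hat{\mathcal T}+\epsilon)^{-1}\big)\le\frac{C\mathsf N}n .
\]
Take $g$ from \eqref{eq:interp}. Proposition \ref{pro:tensor} and $\Sigma^L_u\preceq\Theta$ give $\epsilon\|g\|_{\mathcal K}^2\le C\epsilon^{2r/\omega}$. We have $g-\mathsf A_Tg=(1-\eta\hat{\mathcal T})^Tg$ and $(\lambda+\epsilon)(1-\eta\lambda)^{2T}\le2\epsilon$. With \eqref{eq:event} and \eqref{eq:A}, this yields
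\[
\|g-\mathsf A_Tg\|^2\le4\epsilon\|g\|_{\mathcal K}^2,\qquad\|\mathsf A_T(f-g)\|^2\le4\|f-g\|_n^2 .
\]
Since $\E\|f-g\|_n^2=\|f-g\|^2$, the expected squared bias is at most $C\epsilon^{2r/\omega}$. Now use \eqref{eq:balance}.

\emph{Lower bound for $T\ge T_n$.} Assume \eqref{eq:event}. The operator $\mathcal T$ has the same nonzero eigenvalues as $\Theta$. By Proposition \ref{pro:tangent}(b), at least $c\mathsf N$ of them exceed $5\epsilon$. Hence at least $c\mathsf N$ of the $\hat\lambda_j$ exceed $2\epsilon$. For each of these,
\[
\|\hat e_j\|^2\ge\tfrac23\hat\lambda_j-\tfrac13\epsilon\ge\tfrac12\hat\lambda_j,\qquad\hat\lambda_j\varphi_T(\hat\lambda_j)\ge1-e^{-2}.
\]
Thus $\mathsf V_T\ge c\mathsf N/n$.

\emph{Lower bound for $T\le T_n$.} Let $\psi$ be the function \eqref{eq:psi} with $\rho=1/2$ and $\xi$ the center of $\Omega$. Take $H^\omega=A/\epsilon$ with a large constant $A$, and $f=c_0H^{-r}\operatorname{Re}\psi\in\mathcal B$. Then $\|f\|\asymp H^{-r}$, and $\Theta[f]\le CH^{-\omega}\|f\|^2$ by Proposition \ref{pro:osc}(b). By \eqref{eq:A}, the mean $\bar f=\E\hat f_T=\E\mathsf A_Tf$ satisfies $\|\bar f\|_{\mathcal K}^2\le\|f\|^2/\epsilon$. Therefore
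\[
\int\bar ff\le\|\bar f\|_{\mathcal K}\Theta[f]^{1/2}\le\tfrac12\|f\|^2
\]
if $A$ is large enough. It follows that $\E\|\hat f_T-f\|^2\ge\|\bar f-f\|^2\ge\frac14\|f\|^2\ge c\epsilon^{2r/\omega}$. In both cases \eqref{eq:balance} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fnn}]
The FNN has one position in each hidden layer, and every receptive field is $V$. The lemmas of Appendix \ref{app:basic} and Propositions \ref{pro:stable} and \ref{pro:tangent} hold with the same proofs; the statements about two distinct positions are not needed. As shown at the end of Appendix \ref{app:osc}, Proposition \ref{pro:osc} holds with exponent $D+3$ in (a) and $D+1$ in (b). The lower bounds above use neither Proposition \ref{pro:tensor} nor the restriction on $r$. Repeating them with $\omega=D+3$ and $\omega=D+1$, respectively, gives the two claims.
\end{proof}

\section{Conclusion}\label{sec:concl}
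Zero-padded 2D ReLU CNNs reach dimension-free exponents on Korobov spaces without designed weights, while FNNs treated in the same way do not. For both random and gradient-trained wide CNNs, the exponent is set by the number $m+3$. This links the kernel size to the convergence rate, and shows that the first kernel is the one that matters.

Three questions remain. We do not know whether Theorem \ref{thm:approx}(b) holds for $W=N$, or how to close its gap of $6r/d^2$ for a fixed image size. We have not studied how the constants depend on $d$. Finally, designed kernels are much better than random ones, and training in the wide limit recovers almost none of the difference. It is open whether training outside this limit can remove the dependence on the kernel size.

\begin{thebibliography}{99}\small
\bibitem{ALS} Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
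\bibitem{Aron} N. Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 1950.
\bibitem{Arora} S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{BachQ} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{Bietti} A. Bietti. Approximation and learning with deep convolutional models: a kernel perspective. ICLR, 2022.
\bibitem{BB} A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
\bibitem{CFW} F. Cagnetta, A. Favero, and M. Wyart. What can be learnt with wide convolutional neural networks? ICML, 2023.
\bibitem{CS} Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
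\bibitem{DFS} A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.
\bibitem{FSXZ} Q. Fang, L. Shi, M. Xu, and D.-X. Zhou. Two-dimensional deep ReLU CNN approximation for Korobov functions: a constructive approach. arXiv:2503.07976.
\bibitem{FCW} A. Favero, F. Cagnetta, and M. Wyart. Locality defeats the curse of dimensionality in convolutional teacher-student scenarios. NeurIPS, 2021.
\bibitem{FS} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{GGJB} A. Geifman, M. Galun, D. Jacobs, and R. Basri. On the spectral bias of convolutional neural tangent and Gaussian process kernels. NeurIPS, 2022.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
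\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{HLX} J. He, L. Li, and J. Xu. Approximation properties of deep ReLU CNNs. \emph{Res. Math. Sci.} 9, 2022.
\bibitem{JGH} A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{KMS} P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
\bibitem{KKW} M. Kohler, A. Krzy\.zak, and B. Walter. Analysis of the rate of convergence of an over-parametrized convolutional neural network image classifier learned by gradient descent. arXiv:2405.07619.
\bibitem{LZ} Y. Li and G. Zhang. Higher order approximation rates for ReLU CNNs in Korobov spaces. arXiv:2501.11275.
\bibitem{MZ} T. Mao and D.-X. Zhou. Approximation of functions from Korobov spaces by deep convolutional neural networks. \emph{Adv. Comput. Math.} 48, 2022.
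\bibitem{Minsker} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.
\bibitem{MD} H. Montanelli and Q. Du. New error bounds for deep ReLU networks using sparse grids. \emph{SIAM J. Math. Data Sci.} 1, 2019.
\bibitem{OS} S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020.
\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Yang} G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.
\bibitem{YF} Y. Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152.
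\bibitem{YS} G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
\end{thebibliography}

\appendix

\section{Basic Covariance Estimates}\label{app:basic}

\begin{lemma}\label{lem:basic}
Let $1\le l\le L$, $u,v\in V$ and $R=R^l_u$.
\begin{itemize}
\item[(a)] The function $q^l_u$ is smooth and at least $1$. On $V\times\Omega$ we have $\Sigma^l\succeq\frac14Q^l\succeq\frac14$ and $Q^l\succeq\tau_l\Sigma^{l-1}$. Moreover $Q^l_u\succeq c\langle x_R,y_R\rangle$.
\item[(b)] We have $0\le\Gamma^l_{uv}\le1$, the function $(1-\Gamma^l_u)^{1/2}$ is Lipschitz, and
\[
1-\Gamma^l_u(x,y)\asymp|x_R-y_R|^2,\qquad1-\Gamma^l_{uv}(x,y)\ge c(x_u-y_v)^2 .
\]
\item[(c)] Let $y_1,\dots,y_J\in\Omega$ lie within distance $t$ of each other. Suppose that $\sum_j\lambda_j\ell(y_j)=0$ for every affine function $\ell$. Then $\sum_{i,j}\lambda_i\lambda_jQ^l_u(y_i,y_j)\le C_\lambda t^3$.
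\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\kappa(1)=1$, the function $(q^l_u)^2$ equals $1$ plus a nonnegative quadratic form. Keeping only the linear term of $\kappa$ gives $\Sigma^l\succeq\frac14Q^l$. Each summand of $Q^l$ in \eqref{eq:rec} is a covariance, so we may keep any one of them. Iterating along a path in $V$ from $u$ to a pixel $w\in R$ gives $Q^l_u\succeq cx_wy_w$. Iterating with $s=0$ gives $Q^l_{uv}\succeq cx_uy_v$ on $V\times\Omega$.

(b) Nonnegativity follows from $Q^l_{uv}\ge1$. Write the Gaussian field with covariance $Q^l$ as $\zeta=b+\zeta'$, where $b\sim\mathcal N(0,1)$ is independent of $\zeta'$. Put $\Delta=\E(\zeta_u(x)-\zeta_v(y))^2$. By (a), $\Delta\ge c(x_u-y_v)^2$, and $\Delta\ge c|x_R-y_R|^2$ if $u=v$. For $u=v$ we also have $\Delta\le C|x_R-y_R|^2$, by induction on $l$, because $\sigma$ is Lipschitz.

For vectors $a,a'$ in a Hilbert space,
\[
(1+|a|^2)(1+|a'|^2)-(1+\langle a,a'\rangle)^2\ge|a-a'|^2 .
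\]
Applied to $\zeta'_u(x)$ and $\zeta'_v(y)$, this gives $1-(\Gamma^l_{uv})^2\ge c\Delta$, and hence both lower bounds. Finally, $(2-2\Gamma^l_u(x,y))^{1/2}$ is the mean square distance between $\zeta_u(x)/q^l_u(x)$ and $\zeta_u(y)/q^l_u(y)$. This normalized field is Lipschitz in $x_R$ in mean square, which gives the remaining claims.

(c) The sum vanishes for $l=1$. Assume the claim for $l$, and let $S=\max_j|\zeta_u(y_j)-\zeta_u(y_1)|$. Then $S$ does not depend on $b$, and $\E S^3\le Ct^3$. If $|\zeta_u(y_1)|>S$, all $\zeta_u(y_j)$ have the same sign, so
\[
\Big|\sum_j\lambda_j\sigma(\zeta_u(y_j))\Big|\le\Big|\sum_j\lambda_j\zeta_u(y_j)\Big| .
\]
Otherwise the left side is at most $C_\lambda S$. Given $\zeta'$, this second case has probability at most $S$. Hence $\sum\lambda_i\lambda_j\Sigma^l_u(y_i,y_j)\le C_\lambda t^3$, and \eqref{eq:rec} gives the claim for $l+1$.
\end{proof}

\begin{lemma}\label{lem:finite}
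There is an event $\mathcal G=\mathcal G_1\cap\dots\cap\mathcal G_{L-1}$ of probability at least $1-Ce^{-cW}$, with $\mathcal G_l$ depending only on the parameters of layer $l$, such that the following holds for $l\le L$. On $\mathcal G_1\cap\dots\cap\mathcal G_{l-1}$,
\[
1\le\hat q^l_u\le C,\qquad\hat Q^l_u(x,x)+\hat Q^l_u(y,y)-2\hat Q^l_u(x,y)\le C|x-y|^2 .
\]
Moreover, at each $(x,y)$,
\[
\E\big[\mathbf 1_{\mathcal G}\big(|\hat Q^l_{uv}-Q^l_{uv}|^2+|\bar\Sigma^l_{uv}-\Sigma^l_{uv}|^2\big)\big]\le C/W .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_l$ require $|b^l|\le C\sqrt W$. For $l=1$ require also $|K^1|\le C\sqrt W$. For $l\ge2$ require also that each $W\times W$ matrix $K^l_{\cdot,\cdot,s}$ has operator norm at most $C$. The probability bound is standard \cite{Ver}. On these events the maps $x\mapsto W^{-1/2}h^l(x)$ are bounded and Lipschitz, which proves the first display.

For the second, use induction on $l$, with the indicator of $\mathcal G_1\cap\dots\cap\mathcal G_{l-1}$ in place of $\mathbf 1_{\mathcal G}$. We have $\hat Q^1=Q^1$. The map $(a,a',t)\mapsto\sqrt{aa'}\,\kappa(t/\sqrt{aa'})$ is Lipschitz on $\{1\le a,a'\le C,\ t^2\le aa'\}$, so the bound passes from $\hat Q^l$ to $\bar\Sigma^l$. For $l<L$, the conditional variance of $\hat\Sigma^l$ is at most $C/W$, so the bound passes to $\hat Q^{l+1}$.
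\end{proof}

\begin{lemma}\label{lem:sampling}
Let $\phi_1,\dots,\phi_n$ be independent copies of a bounded random element $\phi$ of a separable Hilbert space. Put $A=\E\,\phi\otimes\phi$ and $\hat A=n^{-1}\sum_j\phi_j\otimes\phi_j$. Suppose that $\langle\phi,(A+\epsilon)^{-1}\phi\rangle\le M$ almost surely, where $M\ge1$. Then, with probability at least $1-CMe^{-cn/M}$,
\[
\tfrac12(A+\epsilon)\preceq\hat A+\epsilon\preceq\tfrac32(A+\epsilon).
\]
\end{lemma}

\begin{proof}
This is a standard form of the operator Bernstein inequality with intrinsic dimension; see \cite[Theorem 7.3.1]{Tropp}, and \cite{Minsker} for Hilbert spaces. Apply it to the centered operators $\tilde\phi_j\otimes\tilde\phi_j$, where $\tilde\phi_j=(A+\epsilon)^{-1/2}\phi_j$. They have norm at most $M$. Their variance is at most $M(A(A+\epsilon)^{-1}+e\otimes e)$ for any unit vector $e$. This operator has norm between $M$ and $2M$, and trace at most $2M^2$.
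\end{proof}

\section{Proof of Proposition \ref{pro:tensor}}\label{app:tensor}

The idea of finding a tensor product in a power of a covariance appears in \cite{Bietti,GGJB}. The treatment of random features by operator inequalities follows \cite{BachQ}. We apply it one layer at a time.

Write $A\lesssim_\epsilon B$ for $A\preceq C(B+\epsilon I)$. This relation is transitive. It is also preserved by multiplication with a covariance $F$ that satisfies $F(x,x)\le C$. Indeed, if $F=\sum_jf_j\otimes f_j$, then $(AF)[\psi]=\sum_jA[f_j\psi]$ and $\sum_j\|f_j\psi\|^2\le C\|\psi\|^2$.

\emph{Step 1: one pixel.} Let $g$ be the covariance with RKHS $H^{\omega/2}(0,1)$, and put $G_w(x,y)=g(x_w,y_w)$. Then $G=\prod_{w\in V}G_w$.

Let $w\in R=R^1_v$ and $m'=|R|\le m$. On the sphere $\mathbb S^{m'}$, the eigenvalue of $\kappa(\langle\cdot,\cdot\rangle)$ on spherical harmonics of even degree $j$ has exact order $(1+j)^{-m'-3}$ \cite[Appendix D]{Bach}. So its RKHS contains all even functions in $H^{(m'+3)/2}(\mathbb S^{m'})$. Normalizing the vector $(1,\sqrt{\tau_1}x_R)$ maps $\R^R$ diffeomorphically onto an open hemisphere. Hence the RKHS of $\Sigma^1_v$ contains $H^{(m'+3)/2}([0,1]^R)$, and
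\begin{equation}\label{eq:onepixel}
G_w\preceq C\Sigma^1_v=C\bar\Sigma^1_v .
\end{equation}

\emph{Step 2: one layer.} Condition on the layers before $l$, and assume $\mathcal G_1\cap\dots\cap\mathcal G_{l-1}$. Then $z^l_{a,v}$ is a Gaussian element of $L^2(\Omega)$ with bounded second moment, so $\mathbb P(\|h^l_{a,v}\|^2>s)\le Ce^{-cs}$. Let $\phi_a$ be $h^l_{a,v}$ if $\|h^l_{a,v}\|^2\le C_1\log N$, and zero otherwise. For large $C_1$, the operators of Lemma \ref{lem:sampling} satisfy $\bar\Sigma^l_v\preceq A+N^{-1}I$ and $\hat A\preceq\hat\Sigma^l_v$. That lemma applies with $M=C_1N/\log^2N$ and $W_l\ge N$ samples. Thus, with high probability, $\mathcal G$ holds and
\begin{equation}\label{eq:onelayer}
\bar\Sigma^l_v\lesssim_\epsilon\hat\Sigma^l_v\qquad\text{for all $l$ and $v$}.
\end{equation}

\emph{Step 3: the product.} We have $\hat\Sigma^{l-1}_{v+s}\preceq C\hat Q^l_v$ for $s\in S_l$, and $\hat Q^l_v\preceq4\bar\Sigma^l_v$. Combine these with \eqref{eq:onepixel} and \eqref{eq:onelayer} along a path from $w$ to $u$. This gives $G_w\lesssim_\epsilon\hat Q$ for every pixel $w$, where $\hat Q=\hat Q^L_u$. Replacing the factors of $G$ one at a time, and using $1\preceq\hat Q$, we obtain $G\lesssim_\epsilon\hat Q^{2D}$.

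Put $\phi=(q^L_u)^{1-2D}$ and $\hat\phi=(\hat q^L_u)^{1-2D}$. Multiplication by the smooth function $1/\phi$ is bounded on $H^{\omega/2}_{\mix}$, so $G\preceq C(\phi\otimes\phi)G$. Therefore
\[
G\lesssim_\epsilon(\phi\otimes\phi)\hat Q^{2D}\preceq2(\hat\phi\otimes\hat\phi)\hat Q^{2D}+2\big((\phi-\hat\phi)\otimes(\phi-\hat\phi)\big)\hat Q^{2D}.
\]
The last term has trace at most $C\|\phi-\hat\phi\|^2$. By Lemma \ref{lem:finite} and Markov's inequality, this is at most $\epsilon$ with high probability. The first term on the right is a constant multiple of the term $\nu=2D$ in the power series of $\bar\Sigma^L_u$, and $\kappa_{2D}>0$. Hence $G\lesssim_\epsilon\bar\Sigma^L_u\lesssim_\epsilon\hat\Sigma^L_u$.

Steps 1 and 3, applied to the limiting covariances with $\epsilon=0$, give $G\preceq C\Sigma^L_u$. \qed

\section{Proof of Proposition \ref{pro:osc}}\label{app:osc}

Write $\partial=\partial/\partial x_o$. For $l=1,2$, put
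\[
\varrho_l(x,y)=\min\{|x_R-y_R|:\ R=R^l_v\ni o\}.
\]
Then $\varrho_1\le\varrho_2$. By \eqref{eq:standing}, each first-layer field containing $o$ has exactly $m$ pixels. Each second-layer field containing $o$ has at least $(2k_1+2)^2\ge m+3$ pixels. On almost every line in the direction of $x_o$, the function $\varrho_1$ has no zero. By Lemma \ref{lem:basic}(b), all functions below are smooth along such lines.

\emph{Step 1: derivatives of $\Sigma$.} We claim that
\begin{equation}\label{eq:der}
|\partial^j\Gamma^l_u|+|\partial^j\Sigma^l_u|\le C_j\varrho_1^{\min(0,3-j)}\qquad(j\ge0).
\end{equation}
There is nothing to prove unless $o\in R=R^l_u$. In that case put $\varrho=|x_R-y_R|$. Then $\varrho\ge\varrho_1$, and $\varrho\ge\varrho_2$ if $l\ge2$. We use induction on $l$. The bound for $\Gamma=\Gamma^l_u$ follows from \eqref{eq:rec}, because $q^l_u$ and $\Sigma^0$ are smooth. Lemma \ref{lem:basic}(b) also gives
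\[
|\partial\Gamma|\le C\varrho,\qquad|\kappa^{(b)}(\Gamma)|\le C\varrho^{3-2b}\quad(b\ge2).
\]

For $j\ge1$, the derivative $\partial^j\kappa(\Gamma)$ is a sum of terms $\kappa^{(b)}(\Gamma)\prod_{i=1}^b\partial^{j_i}\Gamma$ with $j_i\ge1$ and $\sum j_i=j$. The term with $b=1$ obeys \eqref{eq:der}, since $|\kappa'|\le1$. For the others, put $e=\sum_i\min(j_i,2)$. Using $|\partial^{j_i}\Gamma|\le C\varrho_1^{2-j_i}$ for $j_i\ge2$, we get
\begin{equation}\label{eq:faa}
\prod_i|\partial^{j_i}\Gamma|\le C\varrho^{2b-e}\varrho_1^{e-j}.
\end{equation}
So a term with $b\ge2$ is at most $C\varrho^{3-e}\varrho_1^{e-j}$. If $j=2$, this is bounded. If $j\ge3$, then $e\ge3$, and it is at most $C\varrho_1^{3-j}$. This proves \eqref{eq:der}.

\emph{Step 2: derivatives of $\Theta$.} Put
\[
w_0=w_1=1,\qquad w_2=\varrho_2^{-1},\qquad w_j=\varrho_2^{-2}\varrho_1^{3-j}\quad(j\ge3).
\]
Let $l\ge2$. By \eqref{eq:faa}, each term of $\partial^j\kappa'(\Gamma)$ is at most $C\varrho^{1-e}\varrho_1^{e-j}$. This is at most $Cw_j$ if $j\le2$, when $e=j$, and also if $e\ge3$. The only remaining term is $\kappa''(\Gamma)\partial^j\Gamma$ with $j\ge3$. By \eqref{eq:der} it is at most $C\varrho^{-1}\varrho_1^{3-j}\le Cw_j$.

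The ratios $w_{j+1}/w_j$ are nondecreasing up to constants, so $w_iw_j\le Cw_{i+j}$. By \eqref{eq:theta}, $\Theta$ is a sum of products of factors $\Sigma^l_u$ and of factors $\kappa'(\Gamma^l_u)$ with $l\ge2$. Leibniz's rule therefore gives $|\partial^j\Theta|\le C_jw_j$.

\emph{Step 3: finite differences.} Let $A$ be $\Sigma^L_u$ or $\Theta$, and put
\[
F(x,y)=\rho^{-2D}\chi\Big(\frac{x-\xi}\rho\Big)\chi\Big(\frac{y-\xi}\rho\Big)A(x,y).
\]
Let $\Delta$ be the forward difference in $x_o$ with step $\delta=\pi/H$, and let $J=m+4$. A shift by $\delta$ changes the sign of $e^{\mathrm iHx_o}$, so $A[\psi_\xi]\le2^{-J}\iint|\Delta^JF|$. For $1\le j\le J$,
\[
|\Delta^JF(x,y)|\le C\delta^{j-1}\int_0^{J\delta}|\partial^jF(x+se_o,y)|\,ds .
\]
Use $j=3$ where $\varrho_1\le2J\delta$, and $j=J$ elsewhere. This gives
\begin{equation}\label{eq:split}
A[\psi_\xi]\le C\delta^3\iint_{\varrho_1\le3J\delta}|\partial^3F|+C\delta^J\iint_{\varrho_1\ge J\delta}|\partial^JF| .
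\end{equation}

For (a), note that $\varrho_1\le C\rho$ on the support of $F$. So \eqref{eq:der} yields $|\partial^jF|\le C\rho^{-2D-3}\varrho_1^{3-j}$ for $3\le j\le J$. The part of the support where $\varrho_1\le s$ has measure at most $C\rho^{2D-m}s^m$. Summing over dyadic ranges of $\varrho_1$, we find that \eqref{eq:split} is at most $C(\delta/\rho)^{m+3}$.

For (b), Step 2 yields $|\partial^jF|\le C_\rho\varrho_2^{-2}\varrho_1^{3-j}$ for $3\le j\le J$. Let $R$ and $R'$ be fields of the first and second layers that contain $o$. Then $|R'\setminus R|\ge3$, so $|x_{R'\setminus R}-y_{R'\setminus R}|^{-2}$ is integrable. Consequently,
\begin{equation}\label{eq:weighted}
\iint_{\varrho_1\le s}\varrho_2^{-2}\le Cs^m ,
\end{equation}
and \eqref{eq:split} is at most $C_\rho\delta^{m+3}$. \qed

\medskip
For the FNN we have $\varrho_1=\varrho_2=|x-y|$. Part (a) then holds with $D$ in place of $m$. The bound \eqref{eq:weighted}, and hence part (b), holds with $D-2$ in place of $m$.

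\section{Proof of Proposition \ref{pro:stable}}\label{app:stable}

For each neuron in $I(\xi)$ we find a nearby cube on which it is positive and on which no neuron of its channel changes sign. On that cube the channel acts linearly. Its Gaussian fields are too irregular there to be cancelled by the other channels.

\emph{Step 1: the test points.} Choose an interior point of $\Omega$ with pairwise distinct coordinates. Let $U$ be a cube around it, so small that $|x_u-y_v|\ge c$ for $u\ne v$ and all $x,y$ in a neighborhood of $U$.

Let $\mathcal P_0$ consist of the vectors $\pm(1,j,\dots,j^{D-1})$ for $1\le j\le D^2$. A hyperplane through the origin contains them for at most $D-1$ values of $j$. By compactness, for any $D$ vectors $\gamma_v\in\R^D$ there is $w\in\mathcal P_0$ with
\begin{equation}\label{eq:transversal}
|\langle\gamma_v,w\rangle|\ge c|\gamma_v|\qquad\text{for all }v .
\end{equation}
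Put $\mathcal P=\{jw:\ w\in\mathcal P_0,\ 1\le j\le D+1\}$ and
\[
t=\rho^{2/3},\qquad\delta=\rho\big/\big\lceil(N\log^2N)^{1/D}\big\rceil,\qquad\mathcal Y=\delta\mathbb Z^D\cap[-\rho,\rho]^D .
\]
Then $M=|\mathcal Y|\asymp N\log^2N$, and $\delta^3N^{16/D}\to\infty$. Let $\mu_N$ be the law of $tw+y$ for independent uniform $w\in\mathcal P$ and $y\in\mathcal Y$. Fix $\xi\in U$ and take $N$ large.

Consider the $O(M)$ points $\xi$, $\xi+te_v$ and $\xi+tw+y$, at all positions. By Lemma \ref{lem:finite}, the matrix of $\hat Q^L-Q^L$ on this set has, on $\mathcal G$, expected Frobenius norm at most $CMW^{-1/2}\le CN^{-1/2}\log^2N$. So with high probability $\mathcal G$ holds and this norm is at most $N^{-2/5}$. Since $D\ge49$, we have $N^{-2/5}=o(N^{-16/D})$. We condition on such values of the first $L-1$ layers. The channels $z_a=z^L_a$ are then independent centered Gaussian fields.

\emph{Step 2: nondegeneracy on a grid.} Fix $w\in\mathcal P$ and put $\mathcal Y_w=\xi+tw+\mathcal Y$. We claim that
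\begin{equation}\label{eq:nondeg}
\hat Q^L\succeq N^{-16/D}I\qquad\text{as a matrix on }V\times\mathcal Y_w .
\end{equation}
We use the diagonal dominance of high entrywise powers, as in \cite{OS}. Let $\Gamma=\Gamma^{L-1}$. By \eqref{eq:standing} and Lemma \ref{lem:basic}(b),
\[
0\le\Gamma_{u}(x,y)\le e^{-c|x-y|^2},\qquad0\le\Gamma_{uv}(x,y)\le1-c\quad(u\ne v)
\]
for $x,y\in\mathcal Y_w$. Let $A$ be a large constant and $\nu\ge A\delta^{-2}$. The matrix $\Gamma^\nu$ has unit diagonal, and its off-diagonal row sums are at most $\frac14+DM(1-c)^\nu\le\frac12$. Hence $\Gamma^\nu\succeq\frac12I$. On $V\times\mathcal Y_w$ it follows that
\[
Q^L\succeq\tau_L\Sigma^{L-1}\succeq c\sum_{\nu\ge A\delta^{-2}}\kappa_\nu\,I\succeq c\delta^3I .
\]
With the error bound of Step 1, this proves \eqref{eq:nondeg}.

\emph{Step 3: channels cannot cancel each other.} In this step all functions are restricted to $\mathcal Y_w$ and viewed as vectors in $\R^M$. For a set $\mathcal A$ of channels, let $E_{\mathcal A}$ be the span of the constant vector and all $\sigma(z_{a,v})$ with $a\notin\mathcal A$. We claim that with high probability, for all $w$, all $\mathcal A$ and all $\lambda\in\R^{\mathcal A\times V}$,
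\begin{equation}\label{eq:riesz}
\dist\Big(\sum_{a\in\mathcal A,\,v\in V}\lambda_{a,v}z_{a,v},\ E_{\mathcal A}\Big)^2\ge\tfrac1{16}MN^{-16/D}|\lambda|^2 .
\end{equation}

Fix $w$, $\mathcal A$ and a unit vector $\lambda$, and condition on the channels outside $\mathcal A$. Then $E_{\mathcal A}$ is a fixed space of dimension at most $ND+1\le M/2$. By \eqref{eq:nondeg} and the independence of the channels, the sum in \eqref{eq:riesz} is a centered Gaussian vector with covariance at least $N^{-16/D}I$. By the lower tail of the $\chi^2$ distribution, its squared distance from $E_{\mathcal A}$ is at least $\frac14MN^{-16/D}$, except with probability $e^{-cM}$.

Take a union bound over $w$, over the $2^N$ sets $\mathcal A$, and over $N^{-4}$-nets of the unit spheres. These are $e^{O(N\log N)}$ events, while $M\asymp N\log^2N$. By Markov's inequality, the array of all sampled values of all $z_{a,v}$ has Frobenius norm at most $N^2$ with high probability. Passing from a net point to an arbitrary unit vector then changes the distance by at most $N^{-2}$. This proves \eqref{eq:riesz}.

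\emph{Step 4: the neurons are nearly affine.} For a neuron $z=z_{a,v}$, let $\gamma_{a,v}\in\R^V$ have the entries $z(\xi+te_u)-z(\xi)$, $u\in V$. With high probability, all $ND$ neurons have the following properties.
\begin{itemize}
\item[(i)] The oscillation of $z$ on $B(\xi+tw)$ is at most $\rho\log N$, for each $w\in\mathcal P\cup\{0\}$.
\item[(ii)] $|z(\xi+tw)-z(\xi)-\langle\gamma_{a,v},w\rangle|\le\rho\log N$, for each $w\in\mathcal P$.
\item[(iii)] $|\gamma_{a,v}|\ge\rho\log^2N$.
\end{itemize}

For (i), the increments of $z$ have standard deviation at most $C|x-y|$ by Lemma \ref{lem:finite}. Dudley's inequality and Gaussian concentration \cite{Ver} bound the failure probability by $Ce^{-c\log^2N}$. The expression in (ii) annihilates affine functions. By Lemma \ref{lem:basic}(c) and Step 1, it is Gaussian with variance at most $Ct^3=C\rho^2$, so the same bound applies. By Lemma \ref{lem:basic}(a) and Step 1, the covariance of $\gamma_{a,v}$ is at least $ct^2I$. Hence (iii) fails with probability at most
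\[
\big(C\rho\log^2N/t\big)^D\le CN^{-4/3}\log^{2D}N .
\]
A union bound over the neurons completes this step.

\emph{Step 5: conclusion.} Assume \eqref{eq:riesz} and (i)--(iii). Let $(a,u)\in I(\xi)$. By (i), $z_{a,u}(\xi)\ge-\rho\log N$. Choose $w\in\mathcal P_0$ satisfying \eqref{eq:transversal} for the vectors $\gamma_{a,v}$, $v\in V$, with the sign that makes $\langle\gamma_{a,u},w\rangle$ positive. For $1\le j\le D+1$ and $x\in B(\xi+tjw)$,
\[
\big|z_{a,v}(x)-z_{a,v}(\xi)-j\langle\gamma_{a,v},w\rangle\big|\le2\rho\log N,\qquad|\langle\gamma_{a,v},w\rangle|\ge c\rho\log^2N .
\]
Thus $z_{a,u}$ is positive on all these $D+1$ cubes, and each of the $D$ functions $z_{a,v}$ has a zero in at most one of them. On at least one cube, therefore, $z_{a,u}$ is positive and no $z_{a,v}$ has a zero.

For $w\in\mathcal P$, let $\mathcal A_w$ be the set of channels none of whose fields $z_{a,v}$ has a zero in $B(\xi+tw)$. Let $I_w$ be the set of pairs $(a,v)$ with $a\in\mathcal A_w$ and $z_{a,v}>0$ on that cube. We have just shown that $I(\xi)\subset\bigcup_{w\in\mathcal P}I_w$.

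On $\mathcal Y_w$, the function \eqref{eq:out} equals $\sum_{(a,v)\in I_w}\alpha_{a,v}z_{a,v}$ plus an element of $E_{\mathcal A_w}$. Since \eqref{eq:riesz} holds for all sets of channels at once, it applies to $\mathcal A_w$ and gives
\[
\sum_{(a,v)\in I_w}\alpha_{a,v}^2\le\frac{16N^{16/D}}M\sum_{y\in\mathcal Y}h(\xi+tw+y)^2 .
\]
Summing over $w\in\mathcal P$ proves the proposition. \qed

\section{Proof of Proposition \ref{pro:tangent}}\label{app:tangent}

(a) The functions $\Sigma^l_u$ are bounded and Lipschitz. Also $0\le1-\kappa'(\Gamma^l_u)\le C(1-\Gamma^l_u)^{1/2}\le C|x-y|$. The claim follows from \eqref{eq:theta}.

\medskip
(b) Fix $u$ and let $\Gamma=\Gamma^L_u$. By Lemma \ref{lem:basic}(a), $\Theta\succeq\Pi^L_u\Sigma^{L-1}_u\succeq\frac18\kappa'(\Gamma)$. Let $1/\delta$ be an integer and $0<\gamma\le\frac12$. Consider the $\delta^{-D}$ cubes $y+[0,\gamma\delta]^D$ with $y\in\delta\mathbb Z^D\cap[0,1)^D$. For $A\delta^{-2}\le\nu\le2A\delta^{-2}$, form the matrix of the averages of $\Gamma^\nu$ over pairs of cubes.

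By Lemma \ref{lem:basic}(b), its off-diagonal row sums are at most $\frac14$ if $A$ is a large constant. Its diagonal entries are at least $\frac34$ if $\gamma$ is then chosen small. The coefficients of $\kappa'$ in this range of $\nu$ have sum at least $c\delta$. So $\Theta[\psi]\ge c\delta^{D+1}\|\psi\|^2$ on the span of the indicators of the cubes. This span has dimension $\delta^{-D}$, and the min--max principle gives the claim.

\medskip
(c) This is the familiar linearization of wide networks \cite{JGH,ALS}. We give the argument for the present parametrization.

Back-propagation computes $\mathsf d^l=\sigma'(z^l)\odot\mathsf g^l$. Here $\mathsf g^L=\alpha$, and $\mathsf g^l$ is the transposed convolution of layer $l+1$ applied to $\mathsf d^{l+1}$. The derivatives of $h$ with respect to $\alpha_{a,u}$, $b^l_a$ and $K^l_{a,a',s}$ are
\begin{equation}\label{eq:grad}
h^L_{a,u},\qquad\sum_u\mathsf d^l_{a,u},\qquad\sum_u\mathsf d^l_{a,u}h^{l-1}_{a',u+s}.
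\end{equation}
Put $J_\theta(x)=W^{-1/2}\nabla_\theta h_\theta(x)$.

We use the Master Theorem of \cite{Yang}, which applies because $\alpha$ is centered and independent of the other parameters. For finitely many inputs it states the following at $\theta_0$. The average over the channels $a$ of any polynomially bounded function of the variables $z^l_{a,u}$ and $\sqrt W\mathsf g^l_{a,u}$ converges almost surely to its mean under a Gaussian law. This law is obtained by treating the transposed weights as independent of the forward weights.

In our case the backward variables at distinct positions are uncorrelated, because the $\alpha_{a,u}$ are. Hence $\sum_a\mathsf d^l_{a,u}(x)\mathsf d^l_{a,v}(y)$ tends to $\Pi^l_u(x,y)$ if $u=v$, and to $0$ otherwise. By \eqref{eq:grad},
\begin{equation}\label{eq:ntk}
\langle J_{\theta_0}(x),J_{\theta_0}(y)\rangle\to\Theta(x,y).
\end{equation}
The contributions of $K^1$, the biases and $\beta$ are of order $1/W$ and vanish in the limit.

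Let $\Lambda$ be the sum of $|\alpha|$, $W^{-1/2}|K^1|$, all $W^{-1/2}|b^l|$, and the operator norms of all $K^l_{\cdot,\cdot,s}$ with $l\ge2$, evaluated at $\theta_0$. Every moment of $\Lambda$ is bounded uniformly in $W$. On the ball $|\theta-\theta_0|\le A/\sqrt W$, induction over the layers bounds
\[
W^{-1/2}|z^l_\theta|,\qquad|z^l_\theta-z^l_{\theta_0}|,\qquad|\mathsf g^l_\theta|,\qquad|J_\theta|,\qquad|F_\theta|
\]
by a polynomial $P=P(\Lambda,A)$, uniformly in $x$ and $W$.

Fix $x$ and $s>0$. On the ball, an entry of $\sigma'(z^l)$ can change only where $|z^l_{\theta_0}|\le s$, or at one of at most $P^2/s^2$ other indices. By the Master Theorem, these indices form a fraction at most $Cs+o(1)$ of all, and the empirical fourth moment of $\sqrt W\mathsf g^l_{\theta_0}$ stays bounded. By the Cauchy--Schwarz inequality, the squared norm of $\mathsf g^l_{\theta_0}$ on them is at most $C\sqrt{s+o(1)}$. Since $s$ is arbitrary, downward induction on $l$ gives $|\mathsf d^l_\theta-\mathsf d^l_{\theta_0}|\to0$ in probability, uniformly on the ball. By \eqref{eq:grad}, the same holds for $|J_\theta(x)-J_{\theta_0}(x)|$.

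Along a segment in parameter space, $F_\theta(x)$ is continuous and piecewise polynomial, and back-propagation gives its derivative almost everywhere. Therefore
\[
F_\theta(x)=\sqrt W\langle J_{\theta_0}(x),\theta-\theta_0\rangle+o(1)
\]
in probability, uniformly on the ball.

For fixed $n$ and $T$, the polynomial bounds show that $\theta_1,\dots,\theta_T$ stay in such a ball, with $A$ a polynomial in $\Lambda$ and $|Y|$. By \eqref{eq:ntk} and induction on the steps, $F_{\theta_T}(x)-\hat f_T(x)\to0$ in probability for all fixed data and $x$. This difference is bounded by a polynomial in $\Lambda$ and $|Y|$. Hence $\E\|F_{\theta_T}-\hat f_T\|^4\to0$ when $f=0$.

For $f\in\mathcal B$, the law of the data has a density with respect to the law for $f=0$. The second moment of this density is at most $\exp(n\|f\|_\infty^2)\le e^{Cn}$. The Cauchy--Schwarz inequality now gives (c), uniformly in $f$. \qed

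\end{document}
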